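\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\ba}{\bm{a}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Exact Super-Resolution of Positive Sources Cannot Be Compressed on Primitive Symmetric Arrays}
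\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atomic norm minimization locates point sources from the covariance of a sparse array through a linear matrix inequality whose dimension is the aperture $N$. When the sensors outnumber the sources, a dimension equal to the number of sensors is known to give the same optimal value. In this letter, we show that outside this regime it can be impossible to save even one row. Consider a symmetric array whose integer sensor spacings have no common factor. If it has a sensor at its center, then every exact semidefinite formulation has dimension at least $N$, whatever auxiliary variables it uses. For such arrays with five sensors and $N\geq15$, dimension five suffices for four sources, while five sources already require dimension $N$. Without a central sensor, the bound $N$ still holds for exact formulations that compress the Toeplitz constraint by a matrix. For fourth-order statistics, an analogous bound holds without symmetry. These results concern exactness, and they give no lower bound on the error of an approximate formulation.
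\end{abstract}

\section{Introduction}

Super-resolution asks for the positions and amplitudes of point sources given some of their Fourier coefficients \cite{candes}. The amplitudes are often positive, which removes the need for a separation between the sources when consecutive coefficients are observed \cite{decastro}. A central example is direction finding with uncorrelated sources. There, the covariance of a sparse array reveals one coefficient for each sensor spacing, so that the sources can be more numerous than the sensors \cite{pal}.

Atomic norm minimization (ANM) solves this problem without a grid, by means of a semidefinite program (SDP) \cite{tang,chi}. Its linear matrix inequality (LMI) has the dimension of the aperture $N$, however few coefficients are observed. Ferreira Da Costa and Dai \cite{dai} asked whether a dimension comparable to the number of observations is enough, a question also pursued by Cosse \cite{cosse}. For positive sources, Ferreira Da Costa and Chi \cite{dacosta} proposed to compress the LMI by a matrix. With $M$ sensors and fewer than $M$ sources, they constructed a dual certificate for an LMI of dimension $M$. This leaves open the regime for which sparse arrays are designed, with at least as many sources as sensors.

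In this letter, we determine the smallest dimension of an exact SDP for every symmetric array that has a central sensor and whose spacings have no common factor. It is exactly $N$. The lower bound covers all semidefinite formulations, including those unrelated to Toeplitz matrices. For five sensors and $N\geq15$, we show that the required dimension jumps from at most five to $N$ when the fifth source is added. We also rule out exact compression by a matrix when the central sensor is absent, and we derive consequences for direction finding from second-order and fourth-order statistics.

The closest earlier result that we know of is due to Gabardo \cite{gabardo}: the $M\times M$ covariance constraint alone is exact only for uniformly spaced arrays. It does not exclude slightly larger programs. General lower bounds based on faces \cite{gpt,averkov} or on algebraic degree \cite{fsed} give at most a constant, or order $\sqrt{\log N}$, for a fixed number of sensors. Polynomial bounds in fixed dimension were obtained by counting arguments for generic or non-explicit polytopes \cite{grt,bdp}, while the stronger bounds of \cite{lrs}, and of \cite{ksz} for linear programs, need a growing dimension. Our proof uses the factorization principle of \cite{gpt}. It also uses Scheiderer's idea of expanding a hypothetical factorization at a generic point \cite{scheiderer}, in the form given by Fawzi \cite{fawzi}. Those two works show that certain sets have no semidefinite description. Our sets do have one, and we find its minimal size by expanding at many points at once and counting dimensions.

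\section{Problem Formulation and Backgrounds}

For an angle $\theta$ modulo $2\pi$, write $\ba(\theta)=[1,e^{i\theta},\dots,e^{i(N-1)\theta}]^\top$. A \emph{positive signal} with $p$ sources is a vector
\begin{equation}\label{eq:model}
\bx^\star=\sum_{k=1}^p c_k^\star\,\ba(\theta_k^\star),\qquad c_k^\star>0 .
\end{equation}
We observe $\by=\bx^\star_\Omega$, where $\Omega\subseteq\{1,\dots,N-1\}$. The total amplitude $x_0^\star$ is treated as unknown; Section~\ref{sec:app} covers the case where it is known. Let $\cT(\bx)$ denote the Hermitian Toeplitz matrix with first column $\bx$, where $x_0$ is real. By the Carath\'eodory--Toeplitz theorem, $\bx$ is a positive signal if and only if $\cT(\bx)\succeq0$. The positive atomic norm of $\by$ is therefore the value of
\begin{equation}\label{eq:anm}
\min_{\bx}\; x_0\quad\text{s.t.}\quad \bx_\Omega=\by,\quad \cT(\bx)\succeq0. \tag{ANM}
\end{equation}
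Its epigraph is the closed convex cone $\cC_\Omega=\{(x_0,\bx_\Omega):\cT(\bx)\succeq0\}$. Given a matrix $\bM\in\bbC^{s\times N}$ of rank $s$, the compressed program of \cite{dacosta} is
\begin{equation}\label{eq:canm}
\inf_{\bx}\; x_0\quad\text{s.t.}\quad \bx_\Omega=\by,\quad \bM\cT(\bx)\bM^{\mathsf H}\succeq0. \tag{C-ANM}
\end{equation}

We allow a much larger class of programs. A \emph{relaxation of size $s$} is any program
\begin{equation}\label{eq:sdp}
\rho(\by)=\inf_{t,\bu}\; t\quad\text{s.t.}\quad \bL(t,\by,\bu)\succeq0, \tag{SDP}
\end{equation}
where $\bL$ is an affine map into the $s\times s$ Hermitian matrices, such that every $(t,\by)\in\cC_\Omega$ is feasible for some $\bu$. The real vector $\bu$ may have any length, and linear equations may be added at no cost. Several LMIs count as one block diagonal LMI. Both \eqref{eq:anm} and \eqref{eq:canm} are relaxations, of sizes $N$ and $s$.

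A relaxation is \emph{tight} at $\bx^\star$ if $\rho(\bx^\star_\Omega)=x_0^\star$. This is the least one can ask of it, since otherwise the true signal is not even a minimizer. It is \emph{exact} if it is tight wherever \eqref{eq:anm} is tight. Equivalently, its set of feasible pairs $(t,\by)$ equals $\cC_\Omega$.

An \emph{array} of aperture $N\geq3$ is a set $\cJ\subseteq\{0,\dots,N-1\}$ containing $0$ and $N-1$. We write $\partial\cJ$ for its set of strictly positive differences, and $\bP_\cJ$ for the matrix that selects the entries in $\cJ$. The array is \emph{primitive} if $\gcd\cJ=1$, which can always be arranged by a change of the unit of length. It is \emph{symmetric} if $\cJ=N-1-\cJ$, and \emph{centered} if it is symmetric and contains $(N-1)/2$.

If $\Omega=\partial\cJ$ and $p<|\cJ|$, then $\bP_\cJ\cT(\bx^\star)\bP_\cJ^{\mathsf H}$ is singular, so its diagonal cannot be lowered. Hence \eqref{eq:canm} with $\bM=\bP_\cJ$ is tight at $\bx^\star$. This is the null vector argument of \cite{dacosta}, of which we only use the conclusion on the optimal value.

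\section{Main Results}

Let $\cF_\Omega$ be the space of real trigonometric polynomials with frequencies in $\{0\}\cup\pm\Omega$. In \cite{dacosta}, a sum-of-squares certificate in $\cF_\Omega$ serves as a sufficient condition for tightness. Lemma~\ref{lem:cert} gives a necessary condition of the same kind for every relaxation. It is a version of the factorization results of \cite{gpt,scheiderer,fawzi}, and is proved in Appendix~\ref{app:cert}.

\begin{lem}[Dual certificate]\label{lem:cert}
For every relaxation of size $s$, there are $s\times s$ matrices $\bA(\theta)\succeq0$, with $\bA(\theta)^{1/2}$ real analytic outside a finite set of angles, for which the following holds. Call $f$ \emph{representable} if $f(\theta)=\tr(\bB\bA(\theta))$ for some $\bB\succeq0$ and all $\theta$.
\begin{enumerate}
\item If the relaxation is tight at $\bx^\star\neq\bm0$, then some nonzero representable $f\in\cF_\Omega$ vanishes at all the sources of $\bx^\star$.
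\item If the relaxation is exact, then every $f\in\cF_\Omega$ with minimum value zero is representable.
\end{enumerate}
For \eqref{eq:canm}, one can take $\bA(\theta)=\bM\ba(\theta)\ba(\theta)^{\mathsf H}\bM^{\mathsf H}$.
\end{lem}

The question is then how small $\bA(\theta)$ can be. Our main theorem says that, on a primitive centered array, the Toeplitz LMI is already the smallest exact formulation.

\begin{thm}[Minimal size]\label{thm:main}
Let $\cJ$ be a primitive centered array of aperture $N$, and let $\Omega\supseteq\partial\cJ$. Every exact relaxation has size at least $N$.
\end{thm}

The proof is given in Appendices~\ref{app:rescale} and~\ref{app:main}, and its idea is as follows. Write $N=2n+1$ and take $n$ equally spaced angles in generic position. We build a certificate that nearly vanishes at a pair of points close to each of these angles, except for one angle, where the pair has merged. Any representation of this certificate produces a first-order Taylor coefficient concentrated at the exceptional angle. Since that angle is arbitrary, the first-order coefficients account for $n$ dimensions. By genericity, those of order zero account for $n$ more, and those of order two for at least one.

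The next theorem locates the point where compression stops being possible. It is proved in Appendix~\ref{app:five}.

\begin{thm}[Five sensors and five sources]\label{thm:five}
Let $n\geq7$, let $0<b<n$ be coprime to $n$, and let
\[
\cJ=\{0,\,n-b,\,n,\,n+b,\,2n\},\qquad \Omega=\partial\cJ,\qquad N=2n+1 .
\]
For every relaxation of size less than $N$, there is a nonempty open set of parameters $(\theta_k^\star,c_k^\star)_{k=1}^5$ on which $\bx^\star$ is the unique solution of \eqref{eq:anm}, whereas $\rho(\bx_\Omega^\star)<x_0^\star$. These sources are pairwise separated by more than $4\pi/N$.
\end{thm}

On these arrays, size five is thus enough for four sources, and size $N$ is needed to match \eqref{eq:anm} on five. The failure occurs on a set of positive measure, for sources more than two Rayleigh lengths apart.

For the programs \eqref{eq:canm}, the central sensor is not needed. The following result, proved in Appendix~\ref{app:matrix}, applies for instance to the four sensors $\{0,1,N-2,N-1\}$.

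\begin{thm}[Compression matrices]\label{thm:matrix}
Let $\cJ$ be a primitive symmetric array of aperture $N$, and let $\Omega\supseteq\partial\cJ$. If \eqref{eq:canm} is exact, then $\rank\bM=N$.
\end{thm}

Some assumption on $\Omega$ besides primitivity is necessary. The next example adapts the frequency doubling used for regular polygons in \cite{fsp}.

\begin{example}[A compressible set]
Let $n=2^k\geq2$, $\Omega=\{1,n\}$ and $\cI=\{0,1,2,4,\dots,n\}$. Then $\bM=\bP_\cI$, which has $k+2$ rows, is exact. By duality, it suffices to write a dense set of the nonnegative $f\in\cF_\Omega$ as sums of squared moduli of polynomials supported on $\cI$. After a rotation, take $f=C-\alpha\cos\theta-\gamma\cos(n\theta-\psi)$ with $\alpha,\gamma>0$ and $\sin\psi\neq0$. By periodicity of the last term, a minimizer $\theta_*$ satisfies $|\theta_*|\leq\pi/n$. It is not $0$, since $f'(0)\neq0$. It is not $\pm\pi/n$, where $f$ has equal values and different derivatives. For $j=0,\dots,k-1$, apply the identity
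\[
-\cos t=\frac{(\cos t-c)^2}{2c}-\frac{\cos 2t}{4c}-\frac{1+2c^2}{4c},\qquad t=2^j\theta,\quad c=\cos(2^j\theta_*)>0 .
\]
This writes $f$ as a sum of admissible squares vanishing at $\pm\theta_*$, plus $g(n\theta)$ with $g$ of degree at most one. The point $n\theta_*$ is critical for $g$, and $g(-n\theta_*)\geq g(n\theta_*)\geq0$, so it is a minimizer. Hence $g\geq0$, and $g(n\theta)$ is a square supported on $\{0,n\}$.
\end{example}

Theorem~\ref{thm:main} also constrains the usual atomic norm, with complex amplitudes. On the samples $\{0\}\cup\Omega$, the section $t=x_0$ of its epigraph is $\cC_\Omega$. For the seven samples $\{0,1,2,n-1,n,n+1,2n\}$ with $n\geq4$, an LMI describing this epigraph therefore has dimension at least $2n+1$, whereas the standard one \cite{tang} has dimension $2n+2$. In particular, the representation of dimension eight asserted by \cite[Thm.~2 and Rem.~3]{dai} cannot hold for all inputs.

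\section{Application: Direction Finding in Sparse Arrays}\label{sec:app}

\subsection{Second-Order Statistics}

Suppose that $p$ uncorrelated sources of powers $c_k^\star$ reach an array $\cJ$ in white noise of variance $\sigma^2$. The covariance of the sensors is $\bP_\cJ\cT(\bx^\star)\bP_\cJ^{\mathsf H}+\sigma^2\bm I$, with $\bx^\star$ as in \eqref{eq:model}. Its off-diagonal entries give $\bx^\star_{\partial\cJ}$. Our theorems therefore apply directly when $\sigma^2$ is unknown. When $\sigma^2$ is known, as in \cite{dacosta}, the constraint $x_0=x_0^\star$ is added, and recovery means that $\bx^\star$ is the only feasible point.

\begin{cor}[Known noise level]
Let $\cJ$ be as in Theorem~\ref{thm:five}, let $\Omega=\partial\cJ$, and let $\rank\bM<N$. With $x_0^\star$ known, there is a nonempty open set of configurations of five sources that \eqref{eq:anm} recovers and \eqref{eq:canm} does not.
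\end{cor}

Indeed, Theorem~\ref{thm:five} gives a feasible point of \eqref{eq:canm} with $x_0<x_0^\star$. Raising $x_0$ to $x_0^\star$ makes the LMI strict, so that the unobserved entries can be perturbed freely.

With finitely many snapshots, the denoiser of \cite{dacosta} amounts to the Euclidean projection of a shifted data vector onto the set of feasible pairs $(x_0,\bx_\Omega)$. It agrees with the uncompressed denoiser on all data vectors only if that set is $\cC_\Omega$. On a primitive symmetric array, Theorem~\ref{thm:matrix} shows that this requires $\rank\bM=N$.

\subsection{Fourth-Order Statistics}

For independent sources in Gaussian noise, the fourth-order cumulants of the sensors are the numbers
\[
\sum_{k=1}^p\gamma_k\,e^{i(j_1-j_2+j_3-j_4)\theta_k^\star},\qquad j_1,\dots,j_4\in\cJ,
\]
where $\gamma_k$ is the fourth cumulant of source $k$ \cite{dogan}. If the $\gamma_k$ share a known sign, these numbers form, up to that sign, a positive signal. It is observed at zero and on the differences of the virtual array $\cJ-\cJ+N-1$. This array is always centered, has aperture $2N-1$, and is primitive if $\cJ$ is. Theorem~\ref{thm:main} thus applies with no symmetry assumption.

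\begin{cor}[Arbitrary geometry]
For every primitive array of aperture $N$, the smallest LMI that describes the cone of these cumulant vectors, with auxiliary variables allowed, has dimension exactly $2N-1$.
\end{cor}

\section{Conclusions}

We proved that the Toeplitz LMI is a smallest exact formulation of positive ANM on every primitive centered array, and that five sensors and five sources can already force its full size. Exactness is essential to these bounds. The unit ball of the positive atomic norm lies between $\{\|\by\|_1\leq1/2\}$ and $\{\|\by\|_\infty\leq1\}$. Hence any fixed relative accuracy is reached by a linear program whose size depends only on that accuracy and on $|\Omega|$. For second-order statistics, we have not determined the minimal size for general asymmetric arrays, nor whether Theorem~\ref{thm:matrix} extends to all relaxations.

\appendix

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

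For each $\theta$, let $\bu(\theta)$ be the vector of least norm that makes $(1,\ba_\Omega(\theta),\bu)$ feasible, and set $\bA(\theta)=\bL(1,\ba_\Omega(\theta),\bu(\theta))$. The entries of $\bA(\theta)^{1/2}$ are semialgebraic functions on the unit circle, so they are analytic outside a finite set \cite{bcr}. For \eqref{eq:canm}, use instead the feasible point $\bx=\ba(\theta)$, which gives the stated formula.

Let $\phi$ be an affine function whose minimum over the feasible triples $(t,\by,\bu)$ is zero. Let $\mathcal E$ be the affine hull of those triples, and let $W$ be the range of $\bL$ at a point of their relative interior. The range of $\bL$ lies in $W$ at every feasible triple, hence throughout $\mathcal E$. Restricted to $\mathcal E$ and $W$, the LMI is strictly feasible. Strong duality gives $\bB\succeq0$ such that $\phi-\tr(\bB\bL)$ has infimum zero on $\mathcal E$. This function is affine, so it vanishes on $\mathcal E$. Thus, if $\phi$ depends only on $(t,\by)$, then $\phi(1,\ba_\Omega(\theta))$ is representable.

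Every $f\in\cF_\Omega$ equals $\phi(1,\ba_\Omega(\theta))$ for a unique linear $\phi$. If the relaxation is exact and $\min f=0$, this $\phi$ has minimum zero over the feasible set. This proves the second claim.

If the relaxation is tight at $\bx^\star$, then $(x_0^\star,\bx^\star_\Omega)$ is a boundary point of the convex set of feasible pairs. Take a nonconstant affine $\phi$ that is nonnegative on this set and vanishes at that point. All positive multiples of the point are feasible, so $\phi$ is linear. Then $f(\theta)=\phi(1,\ba_\Omega(\theta))$ is nonzero, nonnegative and representable, and $\sum_kc_k^\star f(\theta_k^\star)=0$. This proves the first claim. \qed

\subsection{A Rescaling Lemma}\label{app:rescale}

We write a vector $\bv\in(\bbC^s)^n$ in blocks $\bv(j)\in\bbC^s$, indexed by $j\in\bbZ_n$.

\begin{lem}\label{lem:rescale}
Fix a relaxation of size $s$ and an integer $n\geq1$. There are angles $\theta_j=\theta_0+2\pi j/n$ and a subspace $V\subseteq(\bbC^s)^n$ with the following property. Suppose that $f_\kappa$ are representable and that, along a sequence $\kappa\downarrow0$,
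\[
f_\kappa(\theta_j+\kappa\xi/n)\longrightarrow\sum_{l=0}^4g_l(j)\,\xi^l
\]
uniformly for $|\xi|\leq1$, for every $j\in\bbZ_n$. Then there are $\bv_1,\dots,\bv_s\in V$ such that the numbers $\alpha_j=\sum_m\|\bv_m(j)\|^2$ satisfy
\begin{equation}\label{eq:key}
g_0(j)+g_2(j)\,w+g_4(j)\,w^2\;\geq\;\alpha_j\,w\qquad\text{for all }w\in\bbR,\ j\in\bbZ_n .
\end{equation}
If moreover $g_4$ is not identically zero, then $s\geq2\dim V+1$.
\end{lem}

\begin{proof}
Stack the matrices $\bA(\theta+2\pi j/n)^{1/2}$, $j\in\bbZ_n$, into an $ns\times s$ matrix. Take an open interval on which this matrix is analytic, and a point $\theta_0$ of the interval at which its rank is largest. Denote the matrix at $\theta_0+\xi/n$ by $\bPhi(\xi)$. Its rank is constant near $\xi=0$.

Let $K_l=\{\bu\in\bbC^s:\bPhi(\xi)\bu=O(\xi^l)\}$, and let $V_l$ be the space of the coefficients of $\xi^l$ in $\bPhi(\xi)\bu$ for $\bu\in K_l$. Then $V_l\cong K_l/K_{l+1}$, so $\sum_l\dim V_l\leq s$. Put $V=V_1$. Since the rank is constant, any $\bu\in K_1$ is the value at zero of a smooth curve $\bu(\xi)\in\ker\bPhi(\xi)$. Differentiation gives $\bPhi'(0)\bu=-\bPhi(0)\bu'(0)$. Hence $V_1\subseteq V_0$, and
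\begin{equation}\label{eq:count}
s\geq2\dim V+\dim V_2 .
\end{equation}

For each $l$, choose vectors $\bu\in K_l$ that form a basis modulo $K_{l+1}$. For small $\kappa$, the corresponding functions $\kappa^{-l}\bPhi(\kappa\xi)\bu$ span all the functions $\bPhi(\kappa\xi)\bm b$, $\bm b\in\bbC^s$, on $[-1,1]$. As $\kappa\to0$, they converge uniformly to a basis of $\bigoplus_l\xi^lV_l$.

Factoring $\bB$ in the representation of $f_\kappa$ gives vectors $\bm b_1,\dots,\bm b_s$, depending on $\kappa$, with
\[
f_\kappa(\theta_j+\kappa\xi/n)=\sum_{m=1}^s\big\|(\bPhi(\kappa\xi)\bm b_m)(j)\big\|^2 .
\]
The functions $\bPhi(\kappa\xi)\bm b_m$ are therefore uniformly bounded on $[-1,1]$. Their coordinates in the rescaled basis are bounded too, because that basis has a linearly independent limit. Passing to a subsequence, we obtain the polynomial identities
\[
\sum_{l=0}^4g_l(j)\xi^l=\sum_{m=1}^s\Big\|\sum_l\bh_{m,l}(j)\,\xi^l\Big\|^2,\qquad \bh_{m,l}\in V_l .
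\]
Comparing leading terms shows that $\bh_{m,l}=\bm0$ for $l\geq3$. The even part of the identity, written in $w=\xi^2$, is
\[
g_0(j)+g_2(j)w+g_4(j)w^2=\sum_m\|\bh_{m,0}(j)+w\,\bh_{m,2}(j)\|^2+w\sum_m\|\bh_{m,1}(j)\|^2 .
\]
Both sides are polynomials in $w$, so the equality also holds for $w<0$. This gives \eqref{eq:key} with $\bv_m=\bh_{m,1}$. If $g_4\neq0$, then $V_2\neq\{\bm0\}$, and \eqref{eq:count} gives the last claim.
\end{proof}

We use the lemma through the following observation. Say that an index $j_0$ can be \emph{isolated} if, for every $\delta>0$, some application of the lemma yields $\alpha_{j_0}>0$ and $\sum_{j\neq j_0}\alpha_j\leq\delta\alpha_{j_0}$. One of the nonzero $\bv_m$ then satisfies $\sum_{j\neq j_0}\|\bv_m(j)\|^2\leq\delta\|\bv_m(j_0)\|^2$. Normalizing and letting $\delta\to0$, we find a unit vector of $V$ supported on the block $j_0$. Consequently,
\begin{equation}\label{eq:isolate}
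\text{if every index can be isolated, then }\dim V\geq n .
\end{equation}
The space $\cF_\Omega$ is invariant under rotation. To isolate a given index, we may therefore call it $0$ and measure angles from it, so that $\theta_j=2\pi j/n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $N=2n+1$ and $\mathcal S=\cJ-n$. Then $\mathcal S=-\mathcal S$, it contains $0$ and $\pm n$, and $\gcd\mathcal S=1$. Real trigonometric polynomials with frequencies in $\mathcal S$, and products of two of them, belong to $\cF_\Omega$. Define
\[
\ell(\theta)=C\sum_{b\in\mathcal S}(1-\cos b\theta),\qquad Y_\kappa(\theta)=\frac{2(1-\cos n\theta)}{\kappa^2}.
\]
Since $\gcd\mathcal S=1$, the function $\ell$ vanishes only at $\theta=0$. Choose $C>0$ so that $\ell_j:=\ell(\theta_j)\geq2$ for all $j\neq0$. For $0<\epsilon<1$, let
\[
f_\kappa=(Y_\kappa-\ell+\epsilon)^2+\epsilon^2(\ell-1)\;\in\;\cF_\Omega .
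\]

Clearly $f_\kappa(0)=0$, and $f_\kappa\geq0$ where $\ell\geq1$. On the compact set $\{\ell\leq1\}$, the function $1-\cos n\theta$ vanishes only at $0$, where $\ell$ also has a double zero. So for small $\kappa$ we have $Y_\kappa\geq\ell$ on this set, and there $f_\kappa\geq\epsilon^2-\epsilon^2=0$. By Lemma~\ref{lem:cert}, $f_\kappa$ is representable in any exact relaxation.

As $\kappa\to0$, we have $f_\kappa(\theta_j+\kappa\xi/n)\to(\xi^2-\ell_j+\epsilon)^2+\epsilon^2(\ell_j-1)$ uniformly for $|\xi|\leq1$. Inequality \eqref{eq:key} becomes
\[
(w-\ell_j+\epsilon)^2+\epsilon^2(\ell_j-1)\geq\alpha_jw\qquad\text{for all }w\in\bbR .
\]
Take $w=\ell_j-\epsilon$. For $j\neq0$, this gives $\alpha_j\leq\epsilon^2$. For $j=0$, we have $w=-\epsilon$, and it gives $\alpha_0\geq\epsilon$. Since $\epsilon$ is arbitrary, the index $0$ can be isolated. The same holds for every index, so $\dim V\geq n$ by \eqref{eq:isolate}. Finally $g_4=1$, and Lemma~\ref{lem:rescale} gives $s\geq2n+1=N$. \qed

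\subsection{Proof of Theorem~\ref{thm:five}}\label{app:five}

Here we can only use the first claim of Lemma~\ref{lem:cert}, which does not let us choose the certificate. We construct five sources that have a certificate, and all of whose certificates isolate an index. Constants may depend on $n$ and $b$.

\paragraph{The limit space}
We have $\Omega=\{b,2b,n-b,n,n+b,2n\}$. Let $T_d$ be the real trigonometric polynomials of degree at most $d$. Let $\cG$ be the $13$-dimensional space of functions
\[
g(\beta,\xi)=g_0(\beta)+g_1(\beta)\xi+g_2(\beta)\xi^2+g_3\xi^3+g_4\xi^4,\qquad g_0\in T_2,\quad g_1,g_2\in T_1,\quad g_3,g_4\in\bbR,
\]
with any fixed norm. Let $S_\kappa=\sin(n\theta)/\kappa$, and let $Y_\kappa$ be as above. The formula
\[
E_\kappa g=g_0(b\theta)+g_1(b\theta)S_\kappa+g_2(b\theta)Y_\kappa+g_3S_\kappa Y_\kappa+g_4Y_\kappa^2
\]
defines an isomorphism from $\cG$ onto $\cF_\Omega$. If $g_\kappa\to g$ in $\cG$ as $\kappa\to0$, then
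\begin{equation}\label{eq:limit}
(E_\kappa g_\kappa)(\theta_j+\kappa\xi/n)\longrightarrow g(\beta_j,\xi),\qquad\beta_j=2\pi bj/n,
\end{equation}
together with all derivatives in $\xi$, uniformly on bounded sets. Since $b$ is coprime to $n$, the $\beta_j$ run through all multiples of $2\pi/n$. We call $\{\beta_j\}\times\bbR$ the line $j$.

For small $\epsilon>0$, let $q(\beta)=\sin^2(\beta/2)-\epsilon$ and $P=\xi^2-q(\beta)$. Then $P$ is positive on the line $0$, and has two simple zeros on each other line. With $\varphi_m=m\pi/n$, these zeros are
\[
z_m=\Big(2\varphi_m,\ \operatorname{sgn}(\sin\varphi_m)\sqrt{\sin^2\varphi_m-\epsilon}\Big),\qquad m\in\bbZ_{2n}\setminus\{0,n\}.
\]
Put $z_0=(0,0)$ and $Z=\{z_0,z_{\pm1},z_{\pm3}\}$. As $n\geq7$, these five points lie on distinct lines.

To a function $r=r_0(\beta)+r_1(\beta)\xi$ with $r_0\in T_2$ and $r_1\in T_1$, associate $e_r(\varphi)=r(2\varphi,\sin\varphi)\in T_4$. The map $r\mapsto e_r$ is injective, since $r_0$ gives the even frequencies and $r_1$ the odd ones. Also $e_r(0)=e_r(\pi)=r_0(0)$, and $r(z_m)=e_r(\varphi_m)+O(\epsilon\|r\|)$.

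\paragraph{A certificate in the limit space}
Consider
\[
e(\varphi)=(\cos\varphi_1-\cos\varphi)(\cos\varphi+c)(\cos\varphi-\cos\varphi_3)^2 .
\]
For $c=\cos\varphi_1$ we have $e(\pi)<e(0)<0$, because $\cos\varphi_3>0$. For $c=1$ we have $e(0)<e(\pi)=0$. Fix $c\in(\cos\varphi_1,1)$ with $e(0)=e(\pi)<0$. Then $e$ vanishes at $\varphi_{\pm1}$ and $\varphi_{\pm3}$, and is positive at every other $\varphi_m$ with $m\neq0,n$. Since $e$ is even and $e(0)=e(\pi)$, its odd frequencies form a multiple of $\cos\varphi-\cos3\varphi=2\sin2\varphi\sin\varphi$. Hence $e=e_r$ for some $r=r_0(\beta)+c'\xi\sin\beta$ with $r_0$ even.

Both $r$ and $P$ are invariant under $(\beta,\xi)\mapsto(-\beta,-\xi)$, which exchanges $z_m$ and $z_{-m}$. Since $\cos2\varphi_1\neq\cos2\varphi_3$, there are $\mu,\lambda\in\operatorname{span}\{1,\cos\beta\}$, with $\mu=O(\epsilon)$ and $\lambda=O(1)$, such that $D=r+\mu+\lambda P$ and $\partial_\xi D$ vanish at $z_{\pm1}$ and $z_{\pm3}$. We have $D(z_0)=e(0)+O(\epsilon)<0$. Define
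\[
g^\circ=P^2+\epsilon^2D/|D(z_0)|\;\in\;\cG .
\]
On the line $0$, this equals $\xi^4+(2\epsilon+O(\epsilon^2))\xi^2$. On the other lines, $D$ is positive near the zeros of $P$ that are not in $Z$. Away from those zeros, $|D|\leq CP^2$ uniformly in small $\epsilon$. So for small $\epsilon$, the function $g^\circ$ is nonnegative on all lines and vanishes there exactly on $Z$, with $\partial_\xi^2g^\circ>0$ on $Z$. Its coefficient of $\xi^4$ is one.

The ten functionals $g\mapsto g(z)$ and $g\mapsto\partial_\xi g(z)$, $z\in Z$, are linearly independent on $\cG$. Indeed, $g_0$ sets the five values freely without changing the derivatives. The possible derivatives include $1$, $\cos\beta$, $\xi$ and $\xi\cos\beta$, which interpolate any data at $z_{\pm1},z_{\pm3}$. They also include $P$, which vanishes at those four points but not at $z_0$.

\paragraph{Signals recovered by \eqref{eq:anm}}
Fix a small $\epsilon$. Let $\bx^\kappa$ have a source of amplitude one at $\theta_j+\kappa\xi/n$ for each $(\beta_j,\xi)\in Z$. For small $\kappa$, these sources are more than $4\pi/N$ apart, since $2\pi/n>4\pi/N$.

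By \eqref{eq:limit} and the independence just shown, there are $g_\kappa\to g^\circ$ such that $f=E_\kappa g_\kappa$ and $f'$ vanish at the five sources. Every angle can be written $\theta_j+\kappa\xi/n$ with $|\kappa\xi|\leq\pi$, and then $S_\kappa^2\leq Y_\kappa$ and $Y_\kappa\geq4\xi^2/\pi^2$. The term in $Y_\kappa^2$ therefore makes $f$ positive when $|\xi|$ exceeds a constant. For bounded $\xi$, we use \eqref{eq:limit} with two derivatives. We conclude that, for small $\kappa$, the polynomial $f$ is nonnegative and vanishes exactly at the five sources, where $f''>0$. Moreover, the values and first derivatives at the sources are independent functionals on $\cF_\Omega$. By this independence, such an $f$ also exists for all nearby positions of the sources.

Let $\bx^\star$ be a signal with these or nearby positions, and with any positive amplitudes. Let $\bx=\sum_kc_k\ba(\omega_k)$ be a minimizer of \eqref{eq:anm} for $\by=\bx_\Omega^\star$. Writing $\bar f>0$ for the mean of $f$, we have
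\[
0\leq\sum_kc_kf(\omega_k)=\bar f\,(x_0-x_0^\star)\leq0 .
\]
So $x_0=x_0^\star$, and every $\omega_k$ is one of the five sources. The independence of the five evaluations then gives $\bx=\bx^\star$.

The function $\rho$ is convex and bounded above by the atomic norm, so it is continuous or identically $-\infty$. Failure of tightness is thus an open condition. It remains to show that a relaxation which is tight at all the signals $\bx^\kappa$, for every choice of the index called $0$ and all small $\epsilon$ and $\kappa$, has size at least $N$.

\paragraph{An interpolation inequality}
We claim that there is a constant $C$ such that, for all small $\epsilon$,
\begin{equation}\label{eq:interp}
\|r\|\leq-C\,r_0(0)
\end{equation}
whenever $r=r_0+r_1\xi$ is nonnegative at every $z_m$ with $m\neq0,n$, and vanishes at $z_{\pm1},z_{\pm3}$.

Otherwise, normalizing and letting $\epsilon\to0$ gives $r\neq0$ such that $e_r(\varphi_m)\geq0$ for all $m$, including $m=0$, with equality for $m=\pm1,\pm3$. Trigonometric interpolation at the nine nodes $\varphi_{-4},\dots,\varphi_4$ yields
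\[
e_r(\pi)=\sum_{m=-4}^4\Lambda_m\,e_r(\varphi_m),\qquad
\Lambda_m=\prod_{\substack{|k|\leq4\\k\neq m}}\frac{\cos(\varphi_k/2)}{\sin((\varphi_m-\varphi_k)/2)} .
\]
The sign of $\Lambda_m$ is $(-1)^m$. Also $\Lambda_0=\prod_{k=1}^4\cot^2(k\pi/2n)>1$, since this product equals one for $n=5$ and increases with $n$. Using $e_r(\pi)=e_r(0)$, we get
\[
(\Lambda_0-1)\,e_r(0)+\sum_{m=\pm2,\pm4}\Lambda_m\,e_r(\varphi_m)=0 .
\]
All terms are nonnegative, so $e_r$ vanishes at the nine nodes. Then $r=0$, a contradiction.

\paragraph{The lower bound}
Fix a small $\epsilon$, and assume tightness at $\bx^\kappa$ for all small $\kappa$. Lemma~\ref{lem:cert} gives representable polynomials $E_\kappa g_\kappa$, with $\|g_\kappa\|=1$, that vanish at the sources. Along a subsequence, $g_\kappa\to g\neq0$. By \eqref{eq:limit}, $g$ is nonnegative on all lines and vanishes on $Z$, and Lemma~\ref{lem:rescale} applies.

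The remainder of $g$ modulo $P$ is $r=r_0+r_1\xi$, where
\[
r_0=g_0+g_2q+g_4q^2\in T_2,\qquad r_1=g_1+g_3q\in T_1 .
\]
It agrees with $g$ at the zeros of $P$, so it satisfies \eqref{eq:interp}. Taking $w=q(\beta_j)$ in \eqref{eq:key} gives $r_0(\beta_j)\geq\alpha_jq(\beta_j)$. Now $q(0)=-\epsilon$, while $q(\beta_j)$ is bounded below by a positive constant for $j\neq0$. Therefore
\begin{equation}\label{eq:final}
\|r\|\leq C\epsilon\,\alpha_0,\qquad \alpha_j\leq C'\|r\|\leq CC'\epsilon\,\alpha_0\quad(j\neq0).
\end{equation}

Suppose that $\alpha_0=0$. Then $r=0$, so on each line $j\neq0$ the nonnegative quartic $g$ vanishes at both zeros of $P$. It thus equals $g_4P^2$ on these $n-1\geq5$ lines, and hence everywhere. But $0=g(z_0)=g_4\epsilon^2$ then forces $g=0$. So $\alpha_0>0$. By \eqref{eq:final}, the index $0$ can be isolated. The same holds for every index, and $\dim V\geq n$.

Finally, if $g_4=0$, then \eqref{eq:key} forces $\alpha_j=g_2(\beta_j)$ for all $j$. An element of $T_1$ is determined by its values at three of the $\beta_j$ with $j\neq0$, so this contradicts \eqref{eq:final} for small $\epsilon$. Hence $g_4\neq0$, and Lemma~\ref{lem:rescale} gives $s\geq2n+1=N$. \qed

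\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

By Theorem~\ref{thm:main}, we may assume that $\cJ$ is not centered. Let $\mathcal V$ be the space of polynomials in $z$ whose coefficient vectors lie in the row space of $\bM$. By Lemma~\ref{lem:cert}, every $f\in\cF_\Omega$ with minimum zero equals $\sum_{m=1}^s|h_m(e^{i\theta})|^2$ with $h_m\in\mathcal V$. We show that $\mathcal V$ contains $1,z,\dots,z^{N-1}$.

\paragraph{A polynomial with one double root}
Let $a=(N-1)/2$ and $\mathcal B=\{j-a:j\in\cJ,\ a<j<N-1\}$, which is nonempty by primitivity. Fix $b_0\in\mathcal B$ and let
\[
P(\theta)=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\cos b\theta-\cos a\theta+\eta\,(b_0\sin a\theta-a\sin b_0\theta).
\]
Then $P(0)=P'(0)=0$ and $P''(0)>0$. For $\eta=0$ and $1\leq k\leq N-2$, the value of $P$ at $\theta=k\pi/a$ is nonzero, with sign $(-1)^{k+1}$. Indeed, a zero value would force $e^{ij\theta}=1$ for all $j\in\cJ$, contrary to primitivity. These signs persist for small $\eta$. Define the polynomial $R$ by $R(e^{i\theta})=e^{ia\theta}P(\theta)$. It is supported on $\cJ$ and has degree $N-1$. Its roots are thus a double root at $1$, and $N-3$ simple roots on the unit circle.

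The $N-1$ coefficients of $Q=R/(1-z)$ are the partial sums of those of $R$. For $\eta=0$, such a sum vanishes only when it covers exactly the left half of $\cJ$. For general $\eta$, that sum equals $\eta(a-b_0)/(2i)$. So we can fix a small $\eta\neq0$ for which all $N-1$ coefficients of $Q$ are nonzero.

\paragraph{Both $R$ and $Q$ belong to $\mathcal V$}
In a representation $P^2=\sum_m|h_m|^2$, each $h_m$ is divisible by $R$ and has degree at most $N-1$. Hence $R\in\mathcal V$.

Next, let $\ell=C\sum_{j\in\cJ}(1-\cos j\theta)$, with $C$ so large that $\ell\geq2$ at the simple zeros of $P$, and let
\[
f=(P+\epsilon\cos a\theta)^2+\epsilon^2(\ell-1)\;\in\;\cF_\Omega .
\]
For small $\epsilon>0$, we have $|P+\epsilon\cos a\theta|\geq\epsilon$ on $\{\ell\leq1\}$. This follows from $P''(0)>0$ near $\theta=0$, and from the absence of zeros of $P$ on the rest of that set. Thus $f\geq0$ and $f(0)=0$. Write $f=\sum_m|h_m|^2$. Then $h_m(1)=0$ for all $m$, and
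\[
\sum_m|h_m'(1)|^2=\tfrac12f''(0)=\epsilon P''(0)+O(\epsilon^2),
\]
while $\sum_m|h_m|^2=O(\epsilon^2)$ at the simple roots of $R$. So some $h\in\mathcal V$ has $h(1)=0$, $h'(1)=1$, and values $O(\sqrt\epsilon)$ at the simple roots. A linear image of $\mathcal V$ is closed. Letting $\epsilon\to0$, we therefore find $h\in\mathcal V$ that vanishes at all the roots of $R$ and has $h'(1)=1$. By its degree, $h$ is a linear combination of $R$ and $Q$, and it is not a multiple of $R$. Hence $Q\in\mathcal V$.

The same argument applies after any rotation of $\theta$, so $Q(e^{i\psi}z)\in\mathcal V$ for every $\psi$. Taking Fourier coefficients in $\psi$ gives $1,z,\dots,z^{N-2}\in\mathcal V$. Together with $R\in\mathcal V$, this gives $\rank\bM=\dim\mathcal V=N$. \qed

\end{document}
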